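# Sampling with any self-concordant barrier in $\widetilde{\mathcal O}(n\sqrt\nu)$ oracle calls

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interior point method optimizes over a convex body in $\widetilde{\mathcal O}(\sqrt\nu)$ Newton steps, given only a $\nu$-self-concordant barrier. We prove a counterpart for sampling. Given an exact oracle for any such barrier on a convex body in $\mathbb R^n$, and one interior point, our algorithm draws an approximately uniform sample using $\widetilde{\mathcal O}(n\sqrt\nu)$ oracle calls in expectation. Only $\widetilde{\mathcal O}(\sqrt{n\nu})$ calls ask for a Hessian. We work in real arithmetic, and the hidden factors are polylogarithmic in $n$, $\nu$, the inverse accuracy and the centrality of the starting point. No warm start, prior rounding or further regularity of the barrier is required. For the logarithmic and volumetric-logarithmic barriers, the bound is the square root of the central-start bounds originally proved for Dikin walk and Vaidya walk. The proof combines a nonreversible dynamics above the graph of the barrier with an empirical Brascamp–Lieb inequality, which bounds a covariance matrix by polylogarithmically many inverse Hessians.

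## 1 Introduction

The theory of interior point methods is modular. Once a convex set has a self-concordant barrier with parameter $\nu$, a single theorem gives an optimization algorithm with $\widetilde{\mathcal O}(\sqrt\nu)$ iterations [NN94]. A better barrier then yields a better algorithm, with no new analysis.

Sampling with barriers has developed differently. Kannan and Narayanan [KN12] used the logarithmic barrier of a polytope to define Dikin walk. Chen, Dwivedi, Wainwright and Yu [CDWY17] obtained the faster Vaidya walk from the volumetric-logarithmic barrier, and attributed the gain to its smaller parameter. Their proof, however, needs detailed estimates for derivatives of leverage scores. They pointed out that there was no general recipe for turning an optimization method into a sampler, and no general reason why a faster method should give a faster sampler. Later advances also use properties of particular barriers. The bounds available for an arbitrary barrier [Nar16, NR17] are too weak to recover even the result for Dikin walk.

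In this work, we give such a recipe for barrier methods. From any $\nu$-self-concordant barrier and a single interior point, we sample with $\widetilde{\mathcal O}(n\sqrt\nu)$ expected calls to an exact oracle for the barrier. Up to logarithms, this is $n$ times the classical bound for optimization. The result also covers log-linear densities. With the volumetric-logarithmic barrier of a polytope with $m$ constraints, it gives $\widetilde{\mathcal O}(m^{1/4}n^{5/4})$ calls from a central point, where [CDWY17] has $\widetilde{\mathcal O}(m^{1/2}n^{5/2})$.

The algorithm follows the densities proportional to $e^{-\beta\phi}$, where $\phi$ is the barrier, as $\beta$ decreases to about $1/\nu$. Halving $\beta$ takes about $\sqrt{\beta\nu}$ phases. For $\beta\le n$, we show that a phase costs about $n/\sqrt\beta$ calls, so that $\beta$ cancels from the product. To achieve this cost, we move a particle ballistically, with velocities drawn from an average of the Dikin ellipsoids of a few other particles. We prove that this average is large enough for rapid mixing and small enough for the particle to change direction rarely.

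Section 2 gives the setting and earlier work. Section 3 states the algorithm and the main theorem, which is proved in Section 4. Section 5 discusses applications and open questions. Two technical arguments are in the appendices.

**Notation:** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the probability measure in use. If $0\in\operatorname{int}\mathcal K$, then $\|x\|_{\mathcal K}=\inf\{a>0:x\in a\mathcal K\}$. The letter $C$ denotes universal constants. The notation $\widetilde{\mathcal O}$ hides powers of $\log N$, with $N$ defined in (1) below, and of $\log m$ where $m$ appears.

## 2 Background and problem setting

### 2.1 Barriers and the oracle model

Let $\mathcal K\subset\mathbb R^n$ be a convex body. Call a function *admissible* if it is convex and $C^3$ on $\operatorname{int}\mathcal K$ and tends to infinity at $\partial\mathcal K$. For an admissible $\phi$, put $H_x=\nabla^2\phi(x)$ and $\|h\|_x^2=h^\top H_xh$. It is a *$\nu$-self-concordant barrier* if, for all $x$ and $h$,
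$$|D^3\phi(x)[h,h,h]|\le2\|h\|_x^3\quad\text{and}\quad(\nabla\phi(x)\cdot h)^2\le\nu\|h\|_x^2 .$$
Then $H_x\succ0$ and $\nu\ge1$. We use the following standard facts [Nes18, Chapter 5].

- **(B1)** If $\|h\|_x<1$, then $x+h\in\operatorname{int}\mathcal K$. If $\|h\|_x\le\frac12$, then $\big|\phi(x+h)-\phi(x)-\nabla\phi(x)\cdot h-\frac12\|h\|_x^2\big|\le\|h\|_x^3$.
- **(B2)** For $x'\in\mathcal K$ and $\alpha\in[0,1)$, we have $\nabla\phi(x)\cdot(x'-x)\le\nu$ and $\phi(x+\alpha(x'-x))\le\phi(x)-\nu\log(1-\alpha)$.
- **(B3)** If $x\pm h\in\mathcal K$, then $\|h\|_x\le3\nu$.

A *first-order call* at $x$ reports whether $x\in\operatorname{int}\mathcal K$ and, if so, returns $\phi(x)$ and $\nabla\phi(x)$. A *Hessian call* also returns $H_x$. Calls and real arithmetic are exact.

The input consists of $\nu$, an accuracy $\epsilon\in(0,1)$, a vector $c$, a number $s\ge1$, and an $s$-central point $x_0$. This means that $x_0$ divides every chord through it in a ratio of at most $s$. The target $\pi_\star$ has density proportional to $e^{-c\cdot x}$ on $\mathcal K$. We set
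$$N=10+n+\nu+s+(c^\top H_{x_0}^{-1}c)^{1/2}+1/\epsilon. \tag{1}$$

We normalize so that $x_0=0$, $H_0=I$ and $\phi(0)=0$. By (B1) and (B3), $\mathcal K$ contains the unit ball and lies in the ball of radius $3s\nu$. By (B2) and (B3),
$$-\nu\log(1+s)\le\phi(x)\le\nu\log\frac1{1-\|x\|_{\mathcal K}},\qquad H_x\preceq\frac{9\nu^2}{(1-\|x\|_{\mathcal K})^2}\,I. \tag{2}$$

### 2.2 Log-concave densities

Let $\pi_f$ have density proportional to $e^{-f}$ on $\operatorname{int}\mathcal K$. We use three published inequalities.

- **(L1)** [Kla23] There is a universal $C_{\rm K}\ge1$ such that every log-concave probability measure on $\mathbb R^d$, $d\ge2$, satisfies $\operatorname{Var}g\le C_{\rm K}\log d\,\|\operatorname{Cov}\|_{\rm op}\,\mathbb E|\nabla g|^2$.
- **(L2)** [BL76] If $\nabla^2f\succ0$, then $\operatorname{Var}_{\pi_f}g\le\mathbb E_{\pi_f}[\nabla g^\top(\nabla^2f)^{-1}\nabla g]$.
- **(L3)** [FMW16] If $f$ is convex, then $\operatorname{Var}_{\pi_f}f\le n$.

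We also need three elementary estimates. For convex $f$ and $\theta,\delta\in(0,1)$,
$$\pi_f\big(\|x\|_{\mathcal K}>1-\theta\big)\le\theta\,(n+f(0)-\inf f), \tag{3}$$
$$\pi_f\big(f-\inf f>2n+2\log(1/\delta)\big)\le\delta. \tag{4}$$
For (3), substitute $x\mapsto(1-\theta)x$ and use $f((1-\theta)x)\le f(x)+\theta(f(0)-\inf f)$. For (4), dilation by $\frac12$ about a minimizer gives $\mathbb Ee^{(f-\inf f)/2}\le2^n$, and we apply Markov's inequality.

Finally, let $f$ be admissible and let $\mathcal B$ be a centered ellipsoid. If $f\le\min f+a$ on $\bar x+\mathcal B$, then
$$\mathbb E_{\pi_f}\sup_{h\in\mathcal B}\nabla f(x)\cdot h\le a+n. \tag{5}$$
Indeed, convexity gives $\nabla f(x)\cdot h\le a+\nabla f(x)\cdot(x-\bar x)$. The last term is bounded below, and integration by parts in polar coordinates about $\bar x$ shows that its mean is $n$. In particular, $\mathbb E_{\pi_f}|\nabla f|<\infty$.

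### 2.3 Sampling from convex sets

Narayanan [Nar16] extended Dikin walk to arbitrary self-concordant barriers; see also [NR17]. The resulting bounds are at least quadratic in each of $n$ and $\nu$. Kook and Vempala [KV24] developed an interior point framework for sampling, under additional assumptions such as strong and average self-concordance.

More is known for polytopes. From a warm start, Riemannian Hamiltonian Monte Carlo mixes in $\widetilde{\mathcal O}(mn^{2/3})$ steps [LV18], or $\widetilde{\mathcal O}(m^{1/3}n^{4/3})$ steps with Lewis weights [GKV24]. Weighted Dikin walks mix in $\widetilde{\mathcal O}(n^2)$ steps [CK26, Lu26]. See [GSTY26] for further recent work specific to polytopes, over which we claim no improvement.

With only a membership oracle, uniform sampling requires nearly $n^2$ queries [Vem26], and isotropic rounding requires nearly $n^3$ [LPST26]. A barrier with $\nu=\widetilde{\mathcal O}(n)$ takes our sampler below both thresholds.

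| Barrier | Parameter | Bound for the associated Dikin-type walk | Theorem 1, central start |
|---|---|---|---|
| Logarithmic | $m$ | $\widetilde{\mathcal O}(mn^2)$, central start [KN12] | $\widetilde{\mathcal O}(m^{1/2}n)$ |
| Volumetric-logarithmic | $\mathcal O(\sqrt{mn})$ | $\widetilde{\mathcal O}(m^{1/2}n^{5/2})$, central start [CDWY17] | $\widetilde{\mathcal O}(m^{1/4}n^{5/4})$ |
| Lee–Sidford | $\widetilde{\mathcal O}(n)$ | $\widetilde{\mathcal O}(n^2)$, warm start [CK26, Lu26] | $\widetilde{\mathcal O}(n^{3/2})$ |
| Arbitrary | $\nu$ | a polynomial no smaller than $n^2\nu^2$ [Nar16] | $\widetilde{\mathcal O}(n\sqrt\nu)$ |

**Table 1.** Steps of earlier walks and oracle calls of our sampler. The first three rows concern polytopes with $m$ constraints.

Several of our ingredients have precedents. Cooling along $e^{-\beta\phi}$ appears in [LV18], and preconditioning one particle by others appears in [GW10]. Our dynamics is a bouncy particle sampler [PW12, BVD18] with Hamiltonian flights [VBDD17], run on an epigraph in the spirit of slice sampling [Nea03]. Its analysis adapts the test-function method of hypocoercivity [DMS15, ADNR21, LW22, EL24]. Brascamp–Lieb inequalities strengthened by an isoperimetric term appear in [Cor17].

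## 3 Epigraph walk and convergence

### 3.1 Epigraph walk

Fix an admissible $f$ and a matrix $\Sigma\succ0$. Add a height variable $y>f(x)$, and use the coordinates
$$z=(\Sigma^{-1/2}x,\;y/\sigma),\qquad\sigma=\sqrt{n+6}.$$
Let $\Omega\subset\mathbb R^{n+1}$ be the resulting open convex set, and define
$$u=y-f(x),\qquad W=-5\log u,\qquad U=y+W,\qquad\mu(dz)\propto e^{-U}dz.$$
Under $\mu$, the variables $x\sim\pi_f$ and $u\sim\mathrm{Gamma}(6,1)$ are independent. Gradients of $y,u,W,U$ are taken in $z$. Put $T=(2C_{\rm K}\log(n+1))^{1/2}$.

**Algorithm 1:** One step of Epigraph walk $\mathrm{EW}(f,\Sigma)$ from $x$

1. With probability $\frac12$, stay at $x$ and stop.
2. Draw $u\sim\mathrm{Gamma}(6,1)$, $v\sim\mathcal N(0,I_{n+1})$, and an exponential time $\tau$ of mean $T$. Set $y=f(x)+u$.
3. Up to time $\tau$, follow the parabolic flight $\dot z=v$, $\dot v=-\nabla y=-\sigma e_{n+1}$. At rate $(v\cdot\nabla W)_+$, reflect $v$ in the hyperplane orthogonal to $\nabla W$.
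4. Return the final value of $x$.

### 3.2 Cooling schedule

Let $\delta=N^{-C_0}$ for a sufficiently large universal constant $C_0$, and put
$$\eta=\delta^5,\quad J=\Big\lceil40T^2\log\frac n\delta\Big\rceil,\quad r=\Big\lceil324\log\frac1\delta\Big\rceil,\quad q=\Big\lceil2+2\log\frac1\delta\Big\rceil,\quad\Lambda=(J+1)q.$$

When $\beta$ is small, the potential $\beta\phi$ lets a particle come exponentially close to $\partial\mathcal K$. We prevent this with a *wall* $w$, constructed in Appendix B.1. It is a convex $C^3$ function with
$$w\ge0,\qquad w=0\ \text{ on }(1-3\eta)\mathcal K,\qquad w\ge1/\eta\ \text{ outside }(1-\eta)\mathcal K. \tag{6}$$

Let $k_*=\lceil3\sqrt{n\nu\Lambda}\rceil$ and
$$\beta_k=\frac{k^2}{9\nu\Lambda}\quad(1\le k\le k_*),\qquad\beta_{k+1}=\Big(1+\frac1{\sqrt{n\Lambda}}\Big)\beta_k\quad(k\ge k_*).$$
Thus $n\le\beta_{k_*}\le2n$. Let $\bar k=\widetilde{\mathcal O}(\sqrt{n\nu})$ be the first index with $\beta_{\bar k}\ge\delta^{-3}$. With $a_k=\max\{1,\beta_k/\beta_{k_*}\}$, define
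$$f_k^\circ=\beta_k\phi+a_k\,c\cdot x,\qquad f_k=f_k^\circ+a_kw,\qquad\pi_k=\pi_{f_k},\qquad\Pi_k=\pi_k^{\otimes(J+1)}.$$

**Algorithm 2:** The sampler

1. By path following, find a point $\hat x$ at which the Newton decrement of $\phi+c\cdot x/\beta_{k_*}$ is at most $1/\beta_{\bar k}$.
2. Draw $x^0,\dots,x^J$ independently from $\mathcal N(\hat x,(\beta_{\bar k}H_{\hat x})^{-1})$.
3. For $k=\bar k-1,\dots,1$, perform *phase $k$*: for $i=0,\dots,J$, move $x^i$ by $r$ steps of $\mathrm{EW}(f_k,\Sigma)$, where
$$\Sigma=\frac{10}{J}\sum_{j\ne i}(\beta_kH_{x^j})^{-1}. \tag{7}$$
4. Accept each $x^i$ lying in $(1-3\eta)\mathcal K$ with probability $\exp\big(\beta_1[\phi(x^i)-\nu\log(1/\eta)]\big)$. Output the first accepted point.

The walk is simulated as in Appendix B.2. The algorithm outputs $x_0$ if a step is undefined, if no point is accepted, or if it exceeds the budget of calls fixed in Section 4.4.

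### 3.3 Bound on the number of oracle calls

**Theorem 1.** *Let $\mathcal K\subset\mathbb R^n$ be a convex body with an exact oracle for a $\nu$-self-concordant barrier, and let $x_0$ be $s$-central. For every $c\in\mathbb R^n$ and $\epsilon\in(0,1)$, the output of Algorithm 2 is within $\epsilon$ in total variation of the density proportional to $e^{-c\cdot x}$ on $\mathcal K$. With $N$ as in (1), the algorithm makes in expectation at most*
$$n\sqrt\nu\,\log^CN\ \text{ first-order calls}\qquad\text{and}\qquad\sqrt{n\nu}\,\log^CN\ \text{ Hessian calls.}$$

Outside the oracle, the algorithm uses $\widetilde{\mathcal O}(n^2)$ real operations per first-order call and $\widetilde{\mathcal O}(n^3)$ per Hessian call. Substituting known barrier parameters gives the following bounds.

**Corollary 1.** *From an $s$-central point, an $\epsilon$-approximately uniform sample can be drawn with the following expected numbers of exact calls to the indicated barrier.*

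*(a) For a polytope with $m$ constraints: the bounds in Table 1, with the barriers of [NN94, VA93, LS19].*

*(b) For a convex body defined by a strictly feasible $m\times m$ linear matrix inequality: $\widetilde{\mathcal O}(n\sqrt m)$ for the log-determinant barrier, $\widetilde{\mathcal O}(m^{1/4}n^{5/4})$ for the combined barrier of [Ans00] when $m\ge n$, and $\widetilde{\mathcal O}(n^{3/2})$ for the barrier of [SZ26].*

*(c) For an intersection of $m$ ellipsoids: $\widetilde{\mathcal O}(n\sqrt m)$ for the logarithmic barrier.*

## 4 Analysis of Epigraph walk

We state five lemmas, deduce the theorem, and then prove the lemmas.

### 4.1 A general bound on the spectral gap

The wall can only be evaluated approximately, so we analyze a slightly larger class of walks. Suppose that $\nabla W=F_1+F_2$ for measurable vector fields with $|F_2|\le1/(8T)$. In the *split walk*, each $F_i$ triggers reflections in $F_i^\perp$ at rate $(v\cdot F_i)_+$. Algorithm 1 is the case $F_2=0$.

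**Lemma 1.** *For every admissible $f$ and every $\Sigma\succ0$, a split walk has the following properties.*

*(a) It is well defined from almost every point and is reversible with respect to $\pi_f$.*

*(b) In stationarity, the expected number of reflections in one step is at most $1+T\big(\sigma+\mathbb E|\Sigma^{1/2}\nabla f|\big)$.*

*(c) If $\operatorname{Cov}(\pi_f)\preceq\Sigma$, its operator norm on mean-zero functions in $L^2(\pi_f)$ is at most $1-1/324$.*

### 4.2 Some auxiliary results

Parts (b) and (c) place opposing demands on $\Sigma$. The next two lemmas show that (7) meets both.

**Lemma 2** (Empirical Brascamp–Lieb inequality). *Let $f$ be admissible, with $\nabla^2f(x)\succeq A(x)\succ0$ for a measurable $A$. If $x^1,\dots,x^J$ are independent with law $\pi_f$, then with probability at least $1-ne^{-J/(40T^2)}$,*
$$\operatorname{Cov}(\pi_f)\preceq\frac{10}J\sum_{j=1}^JA(x^j)^{-1}.$$

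The lemma assumes nothing about concentration of $A(x)^{-1}$.

Put $\mathcal E=2n+2\log(1/\delta)$. Call $\bar x$ *regular* for phase $k$ if $\|\bar x\|_{\mathcal K}\le1-6\eta$ and $f_k^\circ(\bar x)\le\min f_k^\circ+\mathcal E$.

**Lemma 3.** *For every $k\le\bar k$, the measures $\pi_k$ and $\pi_{f_k^\circ}$ are within $\delta$ in total variation. A point drawn from $\pi_k$ is regular with probability at least $1-3\delta$. For every regular $\bar x$,*
$$\mathbb E_{x\sim\pi_k}\big|(\beta_kH_{\bar x})^{-1/2}\nabla f_k(x)\big|\le8\Big(\frac{\mathcal E}{\sqrt{\beta_k}}+\sqrt{\mathcal E}\Big).$$

**Lemma 4.** *The schedule has the following properties.*

*(a) For $1\le k<\bar k$, we have $\int\min\{d\Pi_{k+1}/d\Pi_k,\,e\}\,d\Pi_k\ge1-\delta$.*

*(b) Step 1 of Algorithm 2 takes $\mathcal O(\sqrt\nu\log N)$ calls. The Gaussian in step 2 is within $\mathcal O(\delta)$ of $\pi_{\bar k}$ in total variation.*

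*(c) Applied to an ensemble with law $\Pi_1$, step 4 gives an output within $\mathcal O(\delta)$ of $\pi_\star$ in total variation.*

**Lemma 5.** *Let $\Sigma$ be given by (7) at points regular for phase $k$. A simulated step of $\mathrm{EW}(f_k,\Sigma)$ can be coupled, from each starting point, with a step of a split walk so that the following holds. If the starting point has law $\pi_k$, then with probability $1-\mathcal O(\delta)$ the two steps agree and the simulation uses $\mathcal O(\log^2N)$ first-order calls per flight.*

### 4.3 Epigraph walk vs Dikin walk

Dikin walk and Vaidya walk choose an ellipsoid at the current point. Their acceptance ratio therefore contains the change in its log-determinant, and controlling this change is the main source of assumptions beyond self-concordance.

In Algorithm 2, the ellipsoid that moves $x^i$ depends only on the other particles. It stays fixed during the move, so no determinant appears. The walk also keeps its velocity between reflections. This is why its cost in Lemma 1(b) is linear in $\mathbb E|\Sigma^{1/2}\nabla f|$.

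### 4.4 Proof of Theorem 1

**Step (A): accuracy of one phase.** Suppose that phase $k$ starts with the exact law $\Pi_{k+1}$ and uses the split walks of Lemma 5. If a point in (7) is not regular, use the walk with $F_2=0$. By Lemma 4(a), after discarding mass at most $\delta$, the starting law has a density $h\le e$ with respect to $\Pi_k$.

Let $Q_i$ be the operator that moves particle $i$ by $r$ steps, and let $E_i$ integrate out particle $i$ against $\pi_k$. Since $\Sigma$ does not depend on $x^i$, Lemma 1(a) shows that $Q_i$ is a self-adjoint Markov operator on $L^2(\Pi_k)$.

By Lemma 2 with $A=\beta_kH$, we have $\Sigma\succeq\operatorname{Cov}(\pi_k)$ outside a set of $\Pi_k$-measure $\delta$ that depends only on the other particles. Apply Lemma 1(c) with those particles fixed. For every $g$ with $0\le g\le e$, we obtain
$$\|(Q_i-E_i)g\|_{L^1(\Pi_k)}\le e(1-1/324)^r+e\delta\le2e\delta.$$
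Now use the identity
$$Q_J\cdots Q_0h-E_J\cdots E_0h=\sum_{i=0}^JQ_J\cdots Q_{i+1}(Q_i-E_i)E_{i-1}\cdots E_0h.$$
The function $E_J\cdots E_0h$ is a constant in $[1-\delta,1]$. Hence the joint law at the end of the phase is within $\mathcal O(J\delta)$ of $\Pi_k$.

**Step (B): cost of one phase.** The retained part of the law stays below $e\Pi_k$ throughout the phase. On this part, probabilities and expected costs are at most $e$ times their stationary values.

By Lemmas 3 and 5, the probability that a point in (7) is irregular, or that a simulated step fails, is $\widetilde{\mathcal O}(\delta)$. For regular points, combine Lemmas 1(b) and 3 with
$$|\Sigma^{1/2}b|\le\sqrt{10/J}\,\sum_{j\ne i}|(\beta_kH_{x^j})^{-1/2}b|,\qquad b\in\mathbb R^n.$$
Since $J$, $r$ and $T$ are polylogarithmic, the expected number of first-order calls in the phase, counted on the event of no failure, is
$$\widetilde{\mathcal O}\big(n/\sqrt{\beta_k}+\sqrt n\big). \tag{8}$$

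**Step (C): all phases.** Couple the algorithm to a reference run that uses split walks. At each phase boundary, the reference ensemble is replaced, by an optimal coupling, with one of the exact product law. Its output is likewise replaced with a sample from $\pi_\star$.

Let $\mathcal F$ be the event that a replacement changes the state, that the run falls in a discarded part, or that a failure from Step (B) occurs. Steps (A) and (B) and Lemma 4 give
$$\mathbb P(\mathcal F)=\widetilde{\mathcal O}(\bar k\delta)\le\frac1{2N}$$
when $C_0$ is large enough.

The sum of (8) over $k\le k_*$ is
$$\widetilde{\mathcal O}\Big(n\sqrt\nu\sum_{k\le k_*}\frac1k+k_*\sqrt n\Big)=\widetilde{\mathcal O}(n\sqrt\nu).$$
The remaining $\widetilde{\mathcal O}(\sqrt n)$ phases cost $\widetilde{\mathcal O}(\sqrt n)$ each. Thus the expected number of calls on $\mathcal F^c$ is at most some $B=n\sqrt\nu\log^CN$.

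Set the budget to $2NB$. By Markov's inequality, it is exceeded on $\mathcal F^c$ with probability at most $1/(2N)$. The total variation error is therefore at most $1/N\le\epsilon$, and the expected number of calls is at most $B+2NB\,\mathbb P(\mathcal F)\le2B$. Each phase needs only $\mathcal O(J)$ Hessians, which gives the second bound. ∎

### 4.5 Proof of Lemma 1

**Parts (a) and (b).** Let $\bar\mu=\mu\otimes\mathcal N(0,I)$, and let $\lambda(z,v)=\sum_i(v\cdot F_i)_+$ be the total reflection rate. Along a flight,
$$\lambda(z,v)-\lambda(z,-v)=v\cdot\nabla W=\dot W. \tag{9}$$
In particular $\lambda\ge\dot W$. Since $W\to\infty$ at $\partial\Omega$, a reflection almost surely occurs before a flight leaves $\Omega$.

Let $P_t$ be the kernel of the process, killed if reflections accumulate. Fix the number, times and types of the reflections in $[0,t]$. The map from the initial to the final state preserves Lebesgue measure, because flights and reflections do. Starting from $\bar\mu$, the path has weight proportional to
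$$e^{-y(0)-|v(0)|^2/2-W(0)}\;e^{-\int_0^t\lambda}\prod_{\text{reflections}}(v^-\cdot F_i)_+ ,$$
where $v^-$ is the incoming velocity.

Reverse time and negate all velocities. The energy $y+|v|^2/2$ is conserved, and each factor in the product is unchanged. By (9), the change in $\int\lambda$ cancels the change in the initial value of $W$. So the weight is unchanged. Consequently $\bar\mu(d\omega)P_t(\omega,d\omega')$ is invariant under exchanging the two states and negating their velocities.

It follows that $\bar\mu P_t\le\bar\mu$. The expected number of reflections up to time $t$ is then at most $t\,\mathbb E\lambda$. Since $u$ is independent of $x$ and $\mathbb E[5/u]=1$,
$$\mathbb E\lambda\le\mathbb E|\nabla W|+\frac1{4T}\le\sigma+\mathbb E|\Sigma^{1/2}\nabla f|+\frac1{4T},$$
which is finite by (5). Hence reflections do not accumulate, and $\bar\mu$ is invariant. Averaging the symmetry over velocities, heights and $\tau$ gives (a). The last display gives (b).

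**Part (c).** By (L3), $\operatorname{Var}y\le n+6$. Both diagonal blocks of $\operatorname{Cov}(\mu)$ are thus at most the identity, and $\operatorname{Cov}(\mu)\preceq2I$. By (L1), the Poincaré constant of $\mu$ is at most $T^2$.

Let $\mathcal L=\Delta-\nabla U\cdot\nabla$. For $g\in C_c^\infty(\Omega)$, integration by parts gives
$$\|\mathcal Lg\|^2=\mathbb E\|\nabla^2g\|_F^2+\mathbb E[\nabla g^\top\nabla^2W\nabla g],\qquad\|\nabla g\|\le T\|\mathcal Lg\|. \tag{10}$$
The first relation is Bochner's identity. The second follows from $\|\nabla g\|^2=-\langle g-\mathbb Eg,\mathcal Lg\rangle$. Since $u$ is concave,
$$\nabla^2W=-\frac5u\nabla^2u+\frac15\nabla W\nabla W^\top, \tag{11}$$
and both terms are positive semidefinite. Hence $\|\nabla W\cdot\nabla g\|\le\sqrt5\,\|\mathcal Lg\|$. This dimension-free estimate is the reason for passing to the epigraph.

Let $\mathcal A$ be the generator of the process, and put $\chi(z,v)=v\cdot\nabla g(z)$. With $\hat F_i=F_i/|F_i|$, chosen arbitrarily where $F_i=0$,
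$$\mathcal A\chi=v^\top\nabla^2g\,v-\nabla y\cdot\nabla g-\sum_i2(v\cdot\hat F_i)_+^2\;F_i\cdot\nabla g.$$
The variable $2(v\cdot\hat F_i)_+^2$ has mean $1$ and variance $5$. The quadratic term has mean $\Delta g$ and variance $2\|\nabla^2g\|_F^2$. Thus the average of $\mathcal A\chi$ over $v$ is $\mathcal Lg$. Using (10), (11) and $|F_2|\le1/(8T)$, we find
$$\|\mathcal A\chi\|\le\Big(1+\sqrt2+\sqrt5\big(\sqrt5+\tfrac14\big)\Big)\|\mathcal Lg\|\le8\|\mathcal Lg\|,\qquad\|\chi\|\le T\|\mathcal Lg\|.$$

Let $R=\mathbb E P_\tau$, a contraction on $L^2(\bar\mu)$. Dynkin's formula gives $\chi=R(\chi-T\mathcal A\chi)$. It applies because $g$ has compact support, so the drift of $\chi$ and its jump sizes multiplied by their rates are bounded by a multiple of $1+|v|^2$.

Let $\psi=\psi(x)$ have mean zero, and put $\psi'=R^*\psi$. Pairing Dynkin's formula with $\psi$ gives $\langle\mathcal A\chi,\psi'\rangle=\langle\chi,\psi'-\psi\rangle/T$. Therefore
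$$\langle\mathcal Lg,\psi\rangle=\langle\mathcal A\chi,\psi\rangle=\langle\mathcal A\chi-\chi/T,\;\psi-\psi'\rangle\le9\|\mathcal Lg\|\,\|\psi-\psi'\|.$$
By Lemma 6 in Appendix A, we may let $\mathcal Lg\to\psi$ in $L^2(\mu)$. Since $\|\psi'\|\le\|\psi\|$, we obtain
$$\tfrac1{81}\|\psi\|^2\le\|\psi-\psi'\|^2\le2\big(\|\psi\|^2-\langle\psi,R\psi\rangle\big).$$
The walk without its lazy step therefore has spectral gap at least $1/162$. The lazy walk has nonnegative spectrum and gap at least $1/324$. ∎

### 4.6 Proof of Lemma 2

The statement is affine invariant, so assume that $\pi_f$ has mean zero and covariance $I$. Form $\mu$ with $\Sigma=I$, and define
$$M=\frac5uA(x)+T^{-2}I.$$
By (10) and (11), $\mathbb E[\nabla_xg^\top M\nabla_xg]\le2\|\mathcal Lg\|^2$ for every $g\in C_c^\infty(\Omega)$. For a unit vector $b$, Cauchy–Schwarz gives
$$\langle\mathcal Lg,\,b\cdot x\rangle^2=(\mathbb E[b\cdot\nabla_xg])^2\le2\|\mathcal Lg\|^2\;\mathbb E[b^\top M^{-1}b].$$
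By Lemma 6 we may let $\mathcal Lg\to b\cdot x$, and so $\mathbb EM^{-1}\succeq I/2$.

Put $Y(x)=(A(x)+T^{-2}I)^{-1}$. Then $M^{-1}\preceq(1+u/5)Y(x)$. As $u$ is independent of $x$ and has mean $6$, we get $\mathbb EY\succeq I/5$. Also $0\preceq Y\preceq T^2I$.

The matrix Chernoff bound [Tro12] states that a sum $S$ of independent $n\times n$ matrices between $0$ and $aI$ satisfies
$$\mathbb P\big(\lambda_{\min}(S)\le\tfrac12\lambda_{\min}(\mathbb ES)\big)\le n\,e^{-\lambda_{\min}(\mathbb ES)/(8a)}.$$
Hence $\sum_jY(x^j)\succeq(J/10)I$ with the claimed probability. Since $Y\preceq A^{-1}$, the lemma follows. ∎

### 4.7 Proof of Lemma 3

We drop the index $k$. By (2), $f^\circ(0)-\min f^\circ\le C\delta^{-3}N^3$. As $\eta=\delta^5$, inequality (3) shows that $\pi_{f^\circ}$ gives mass at least $1-\delta$ to $(1-6\eta)\mathcal K$. The wall vanishes on this set and is nonnegative elsewhere. So $\pi_f$ gives the set at least as much mass and has the same conditional law there. This proves the first claim, and (4) then gives the second.

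Let $\bar x$ be regular, let $\rho=\frac12\min\{1,\sqrt{\mathcal E/\beta}\}$, and let $\|h\|_{\bar x}\le\rho$. By (B1),
$$f^\circ(\bar x+h)+f^\circ(\bar x-h)\le2f^\circ(\bar x)+2\beta\rho^2.$$
Since $f^\circ(\bar x-h)\ge\min f^\circ$, we get $f^\circ(\bar x+h)\le\min f^\circ+3\mathcal E$.

The point $\bar x+h$ is the midpoint of $\bar x$ and $\bar x+2h\in\mathcal K$. It therefore lies in $(1-3\eta)\mathcal K$, where $w=0$. Hence $f(\bar x+h)\le\min f+3\mathcal E$, and (5) yields
$$\rho\;\mathbb E|H_{\bar x}^{-1/2}\nabla f|\le3\mathcal E+n\le4\mathcal E.$$
Dividing by $\rho\sqrt\beta$ completes the proof. ∎

### 4.8 Proof of Lemma 4

**Part (a).** Put $D=f_{k+1}-f_k$ and $\Psi(\theta)=\log\mathbb E_{\pi_k}e^{-\theta D}$ for $\theta\ge0$. Then $\Psi''(\theta)$ is the variance of $D$ under $\pi_{f_k+\theta D}$.

If $k<k_*$, then $D=(\beta_{k+1}-\beta_k)\phi$ and $\nabla^2(f_k+\theta D)\succeq\beta_kH$. By (L2) and the definition of $\nu$,
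$$\Psi''\le(\beta_{k+1}-\beta_k)^2\frac\nu{\beta_k}=\frac{(2k+1)^2}{9k^2\Lambda}\le\frac1\Lambda.$$
If $k\ge k_*$, then $D=f_k/\sqrt{n\Lambda}$, and (L3) gives the same bound.

In both cases $\Psi(q)-q\Psi(1)\le q^2/(2\Lambda)$. For $h_0=d\Pi_{k+1}/d\Pi_k$, this gives
$$\int h_0^q\,d\Pi_k\le e^{(J+1)q^2/(2\Lambda)}=e^{q/2}.$$
Therefore $\int_{h_0>e}h_0\,d\Pi_k\le e^{1-q/2}\le\delta$.

**Part (b).** The origin minimizes $\phi-\nabla\phi(0)\cdot x$. Both $\nabla\phi(0)\cdot x$ and $c\cdot x$ have range polynomial in $N$ over $\mathcal K$. Standard path following [Nes18, Section 5.3] removes the first linear term and introduces the second in $\mathcal O(\sqrt\nu\log N)$ Newton steps. Quadratic convergence then gives the required decrement.

Write $\beta=\beta_{\bar k}$, $f^\circ=f^\circ_{\bar k}$ and $\rho=2\sqrt{\mathcal E/\beta}$. For $\|h\|_{\hat x}\le\rho$, fact (B1) gives
$$\big|f^\circ(\hat x+h)-f^\circ(\hat x)-\tfrac\beta2\|h\|_{\hat x}^2\big|\le\rho+\beta\rho^3\le\delta.$$
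By convexity, $f^\circ>\min f^\circ+\mathcal E$ outside this ellipsoid. By (4) and its Gaussian analogue, both $\pi_{f^\circ}$ and the Gaussian put mass at most $\delta$ there. They are thus within $\mathcal O(\delta)$ of each other, and Lemma 3 transfers the bound to $\pi_{\bar k}$.

**Part (c).** On $(1-3\eta)\mathcal K$ we have $f_1=\beta_1\phi+c\cdot x$. By (2) and $9\Lambda\ge\log((1+s)/\eta)$, the acceptance probability on this set lies in $[1/e,1]$. Each particle is accepted with probability at least $1/3$, so all are rejected with probability at most $\delta$. An accepted point has law $\pi_\star$ conditioned on $(1-3\eta)\mathcal K$, which is within $\delta$ of $\pi_\star$ by (3). ∎

## 5 Discussion

### 5.1 Applications

Theorem 1 applies to barriers designed for optimization, with nothing further to verify. Examples include bounded slices of hyperbolicity cones [Gül97] and of quantum relative entropy cones [FS23]. Corollary 1(b) gives a form of the speed-up for semidefinite constraints suggested in [CDWY17], although by a different walk.

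The linear term also covers a density proportional to $e^{-V}$ on $\mathcal K$, where $V$ is bounded and convex. It suffices to have a barrier and a central point for
$$\{(x,y):x\in\mathcal K,\ V(x)\le y\le\sup V+\log(1/\epsilon)\}.$$
The $x$-marginal of the density proportional to $e^{-y}$ on this body is within $\epsilon$ of the target.

### 5.2 Extensions

We prove no lower bound, and we do not know whether the factor $n$ separating Theorem 1 from the bound for optimization is necessary. Our count is of oracle calls in real arithmetic, and we have not analyzed bit complexity. As in optimization, a barrier with a smaller parameter may cost more to evaluate. Finally, only polylogarithmically many Hessians are needed in each phase, and only up to a constant spectral factor. This makes the algorithm a natural candidate for sketching.

## A A density lemma

The following statement is standard for smooth potentials on the whole space; see [CFM04]. Near $\partial\Omega$ we use a Hardy inequality, which motivates the coefficient $5$ in $W$.

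**Lemma 6.** *For admissible $f$, the set $\{\mathcal Lg:g\in C_c^\infty(\Omega)\}$ is dense among the mean-zero functions in $L^2(\mu)$.*

*Proof.* Let $\psi\in L^2(\mu)$ be orthogonal to this set. We show that $\psi$ is constant.

The function $p=\psi e^{-U}$ satisfies $\Delta p=-\operatorname{div}(p\nabla U)$ in distributions. Hence $p$ and $\psi$ lie in $H^1_{\rm loc}(\Omega)$. Testing the equation with $\kappa^2\psi$ gives
$$\|\nabla(\kappa\psi)\|^2=\|\psi\nabla\kappa\|^2 \tag{12}$$
for every Lipschitz $\kappa$ with compact support in $\Omega$.

Fix a Lipschitz cutoff $\theta=\theta(y)\in[0,1]$ that vanishes for large $y$. On its support, $x$ stays in a compact subset of $\operatorname{int}\mathcal K$, so $\nabla u$ and $\Delta u$ are bounded. Put $X=\nabla u/u$, and note that $|X|\ge\sigma/u$. On that support,
$$\operatorname{div}X-\nabla U\cdot X=4|X|^2+\frac{\Delta u-\nabla y\cdot\nabla u}u\ge3|X|^2-C_\theta$$
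for some finite $C_\theta$. Let $g\in H^1$ have compact support in this part of $\Omega$. Multiply by $g^2$, integrate by parts against $\mu$, and use $2|g\nabla g\cdot X|\le|\nabla g|^2+g^2|X|^2$. This gives
$$2\|gX\|^2\le\|\nabla g\|^2+C_\theta\|g\|^2. \tag{13}$$

For $b>0$, define
$$\kappa_b=\theta\min\{1,u/b\},\qquad I_b=b^{-2}\int_{u\le b}\theta^2\psi^2|\nabla u|^2\,d\mu<\infty.$$
Apply (12) and (13) with $\kappa=\theta\min\{1,(u-a)_+/b\}$ and $g=\kappa\psi$, and let $a\downarrow0$. By Fatou's lemma,
$$\max\Big\{\|\nabla(\kappa_b\psi)\|^2,\ \ 2\|\kappa_b\psi X\|^2-C_\theta\|\psi\|^2\Big\}\le2\|\psi\nabla\theta\|^2+2I_b. \tag{14}$$

We have $\|\kappa_b\psi X\|^2=I_b+\int_{u>b}\theta^2\psi^2|X|^2d\mu$, so $I_b$ cancels from the second inequality in (14). Letting $b\downarrow0$ shows that $\theta\psi X\in L^2(\mu)$. Therefore
$$I_b\le\int_{u\le b}\theta^2\psi^2|X|^2\,d\mu\longrightarrow0.$$
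The first inequality in (14) now gives $\|\nabla(\theta\psi)\|^2\le2\|\psi\nabla\theta\|^2$. Letting $\theta\uparrow1$ with $\sup|\nabla\theta|\to0$, we conclude that $\nabla\psi=0$. ∎

## B Implementation and proof of Lemma 5

In this appendix, "polynomial" means polynomial in $N$, which includes powers of $1/\delta$ and $1/\eta$.

### B.1 The wall

Let $M=\eta^{-4}$ and $D(\xi)=\nabla\phi(\xi)\cdot\xi-\phi(\xi)$. For $b\in\partial\mathcal K$, put $g(t)=\phi(tb)$. By (B1), $g''(t)\ge(1-t)^{-2}$. Hence $D(tb)=\int_0^tt'g''(t')\,dt'$ is strictly increasing in $t$. For $d\in(0,1)$,
$$\frac1{2d}-1\le D((1-d)b)\le\frac\nu d+\nu\log(1+s),$$
where the upper bound uses (B2) and (2). Thus the ray through any $x\ne0$ contains a unique point $\xi(x)$ with $D(\xi)=M$, and
$$\frac1{2M+2}\le1-\|\xi(x)\|_{\mathcal K}\le\frac{2\nu}M. \tag{15}$$

Define
$$G(x)=\inf_{\rho>0}\ \rho\Big(1+\frac{\phi(x/\rho)}M\Big).$$
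As a partial infimum of a perspective function, $G$ is convex and positively homogeneous. For $x\ne0$, the infimum is attained at $x/\rho=\xi(x)$, and
$$\nabla G(x)=\frac{\nabla\phi(\xi)}M,\qquad G(x)=x\cdot\nabla G(x),\qquad\nabla^2G(x)\preceq\frac{H_\xi}{\rho M}.$$
The last bound follows by freezing $\rho$. By the implicit function theorem $\xi$ is $C^2$, so $G$ is $C^3$ away from the origin.

From (2) and (15), we have $\big|G(x)-\|x\|_{\mathcal K}\big|\le\frac\eta2\|x\|_{\mathcal K}$. Consequently
$$w(x)=16\,\eta^{-5}\,\big(G(x)-1+2\eta\big)_+^4$$
is convex and $C^3$ and satisfies (6). Its first two derivatives are polynomially bounded on $\mathcal K$.

We locate $\xi(x)$ by bisection along the ray. By (2) and (15), this computes $w$ and $\nabla w$ on $\mathcal K$ to any inverse polynomial accuracy with $\mathcal O(\log N)$ first-order calls.

### B.2 Simulating a step

Write $f=f_k$. Membership in $(1-\eta)\mathcal K$ is decided by one call at $x/(1-\eta)$. On this set, the first two derivatives of $f$ are polynomially bounded. So is $\|\Sigma\|_{\rm op}$, because Dikin ellipsoids lie in $\mathcal K$.

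Let $\zeta$ be an inverse polynomial accuracy, chosen last. On $\{\|x\|_{\mathcal K}<1-\eta,\ u\ge\delta\}$, let $F_1(z)$ be the deterministic approximation to $\nabla W(z)$ that the algorithm computes, with error at most $\zeta$. Elsewhere let $F_1=\nabla W$. Put $F_2=\nabla W-F_1$. The simulation reflects only in $F_1^\perp$.

Consider the corresponding split walk in stationarity. By Lemmas 1(b) and 3, its expected number of flights is at most $1/\delta$. With probability $1-\mathcal O(\delta)$, all of the following hold.

1. The initial point is regular, the initial values satisfy $u+|v|^2\le C\mathcal E$, and $\tau\le T\log(1/\delta)$.
2. There are at most $\delta^{-2}$ flights.
3. No reflection is triggered by $F_2$.
4. Every flight starts with $u\ge\delta$.

For item 4, note that the expected number of reflections with $u<\delta$ is at most $T\,\mathbb E|\nabla u|\;\mathbb E[5u^{-1}\mathbf 1_{u<\delta}]\le\delta$.

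By item 1 and conservation of energy, $y+|v|^2/2\le\min f_k^\circ+C\mathcal E$ throughout. Since $y>f(x)$, we have $|v|^2\le C\mathcal E$ and $w\le C\mathcal E<1/\eta$ along each flight. This remains true if the flight is continued until it leaves $\Omega$. By (6), the continued flight stays in $(1-\eta)\mathcal K$, so $\dot u$ and $\ddot u$ are polynomially bounded along it.

Along a flight, $u(t)$ is concave. Let $t_0$ maximize it over the remaining time. The probability that the rate $(v\cdot\nabla W)_+=5(-\dot u/u)_+$ produces no event up to time $t$ is
$$S(t)=\begin{cases}1,&t\le t_0,\\ \big(u(t)_+/u(t_0)\big)^5,&t>t_0.\end{cases}$$
Since $u(t_0)\ge\delta$, the density $-S'$ is polynomially Lipschitz. The rate $(v\cdot F_1)_+$ differs from the rate above by at most $\zeta|v|$. This changes the law of the event time by at most $\zeta\,\mathrm{poly}(N)$ in total variation.

The simulation first approximately maximizes $u$ by bisection on the sign of the computed $\dot u$. It treats a probe outside $(1-\eta)\mathcal K$ as lying beyond the end of the flight. It can then evaluate $S$ with error $\zeta\,\mathrm{poly}(N)$.

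Next, it divides the remaining time into $K$ equal cells and draws a uniform $V\in(0,1)$. By binary search, it finds the cell in which $S$ crosses $V$, and takes a uniform time in that cell. If there is no crossing, the flight runs until time $\tau$.

The search is correct unless $V$ lies within $\zeta\,\mathrm{poly}(N)$ of a value of $S$ on the grid. Hence the simulated and true event times are within
$$(1/K+K\zeta)\,\mathrm{poly}(N)$$
in total variation. Choose $K$, and then $1/\zeta$, polynomially large so that this is at most $\delta^3$. The error in the computed value of $f$ shifts the initial height, which costs a further $\mathcal O(\delta)$ in total variation.

Couple the initial heights, and then the successive event times, optimally. While they agree, the two trajectories are identical, because both use the same field $F_1$. By item 2, the total failure probability is $\mathcal O(\delta)$. Each flight uses $\mathcal O(\log N)$ evaluations of $u$ and $\nabla u$, and each evaluation takes $\mathcal O(\log N)$ calls. ∎

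## References

[ADNR21] C. Andrieu, A. Durmus, N. Nüsken, and J. Roussel. Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. *Annals of Applied Probability*, 2021.

[Ans00] K. M. Anstreicher. The volumetric barrier for semidefinite programming. *Mathematics of Operations Research*, 2000.

[BL76] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 1976.

[BVD18] A. Bouchard-Côté, S. J. Vollmer, and A. Doucet. The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. *Journal of the American Statistical Association*, 2018.

[CDWY17] Y. Chen, R. Dwivedi, M. J. Wainwright, and B. Yu. A fast sampling algorithm based on volumetric-logarithmic barrier. Manuscript, 2017. Expanded in arXiv:1710.08165.

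[CFM04] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *Journal of Functional Analysis*, 2004.

[CK26] Y. Chen and Y. Kook. On two proofs of $d^2$ mixing of weighted Dikin walks. arXiv:2608.28566, 2026.

[Cor17] D. Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms, and applications. *Canadian Journal of Mathematics*, 2017.

[DMS15] J. Dolbeault, C. Mouhot, and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. *Transactions of the American Mathematical Society*, 2015.

[EL24] A. Eberle and F. Lörler. Non-reversible lifts of reversible diffusion processes and relaxation times. *Probability Theory and Related Fields*, 2024.

[FMW16] M. Fradelizi, M. Madiman, and L. Wang. Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*, 2016.

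[FS23] H. Fawzi and J. Saunderson. Optimal self-concordant barriers for quantum relative entropies. *SIAM Journal on Optimization*, 2023.

[GKV24] K. Gatmiry, J. Kelner, and S. S. Vempala. Sampling polytopes with Riemannian HMC: faster mixing via the Lewis weights barrier. In *COLT*, 2024.

[GSTY26] A. Gu, B. Shi, K. Tian, and H. Yang. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775, 2026.

[Gül97] O. Güler. Hyperbolic polynomials and interior point methods for convex programming. *Mathematics of Operations Research*, 1997.

[GW10] J. Goodman and J. Weare. Ensemble samplers with affine invariance. *Communications in Applied Mathematics and Computational Science*, 2010.

[Kla23] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[KN12] R. Kannan and H. Narayanan. Random walks on polytopes and an affine interior point method for linear programming. *Mathematics of Operations Research*, 2012.

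[KV24] Y. Kook and S. S. Vempala. Gaussian cooling and Dikin walks: the interior-point method for logconcave sampling. In *COLT*, 2024.

[LPST26] Y. P. Liu, R. Peng, A. Stepin, and C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.

[LS19] Y. T. Lee and A. Sidford. Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033, 2019.

[Lu26] Y. Lu. Quadratic mixing for the Lee–Sidford Dikin walk. arXiv:2610.22374, 2026.

[LV18] Y. T. Lee and S. S. Vempala. Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation. In *STOC*, 2018.

[LW22] J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Annals of Applied Probability*, 2022.

[Nar16] H. Narayanan. Randomized interior point methods for sampling and optimization. *Annals of Applied Probability*, 2016.

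[Nea03] R. M. Neal. Slice sampling. *Annals of Statistics*, 2003.

[Nes18] Y. Nesterov. *Lectures on Convex Optimization*. Springer, second edition, 2018.

[NN94] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[NR17] H. Narayanan and A. Rakhlin. Efficient sampling from time-varying log-concave distributions. *Journal of Machine Learning Research*, 2017.

[PW12] E. A. J. F. Peters and G. de With. Rejection-free Monte Carlo sampling for general potentials. *Physical Review E*, 2012.

[SZ26] Z. Song and R. Zhang. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.

[Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[VA93] P. M. Vaidya and D. S. Atkinson. A technique for bounding the number of iterations in path following algorithms. In *Complexity in Numerical Optimization*, 1993.

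[VBDD17] P. Vanetti, A. Bouchard-Côté, G. Deligiannidis, and A. Doucet. Piecewise-deterministic Markov chain Monte Carlo. Preprint, 2017.

[Vem26] S. S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.
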